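\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\enk}{\varepsilon_{n,k}}
\newcommand{\Dnk}{\Delta_{n,k}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\net}{net}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Robust mean estimation without an accurate covariance surrogate:
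trimmed spectral losses, factor models, and the price of sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mean estimation under strong contamination with $p\ge2$ moments.
Oliveira, Rico and Thompson showed that mirror descent reweighting has error of
order $r+\sqrt{\varepsilon\tau}$. Here $r$ is the optimal sub-Gaussian rate, and
$\tau$ is the distance from the covariance to a given surrogate, modulo multiples
of the identity. We replace $\tau$ by the distance to much larger sets of matrices.
The rate $r$ is then attained in polynomial time, adaptively in $p$ and with no
condition relating $n$ to $d$, when the covariance has $O(\log n)$ unknown spikes,
has geometrically decaying eigenvalues, or is an unknown diagonal matrix plus a
fixed number of unknown factors. If the diagonal matrix is replaced by one with a
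fixed number $s$ of nonzero entries per row, in unknown positions, the error is of
order $s^{1/4}r$. A statistical query lower bound shows that the factor $s^{1/4}$
is sharp. No incoherence or eigengap condition is used. The algorithm is mirror
descent on a convex loss in which trimmed variances take the place of the surrogate.
\end{abstract}

\section{Introduction}

Since the work of \cite{DKK16,LRV16}, it has been known that a high-dimensional
mean can be estimated in polynomial time from a sample with adversarial outliers.
The error that can be guaranteed depends on the tails of the distribution, and
also on what is known about its covariance. This paper concerns the second
dependence. We work in the following model.

\begin{assumption}[Strong contamination]\label{as}
The vectors $x_1,\dots,x_n\in\R^d$ are i.i.d.\ with mean $\mu$ and covariance
$\Sigma\ne0$. An adversary who sees them changes at most $\varepsilon n$ of them,
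and we observe the result $\tilde x_1,\dots,\tilde x_n$.
\end{assumption}

For $p\ge2$, let $\nu_p:=\sup_{\|v\|=1}(\E|\langle x_1-\mu,v\rangle|^p)^{1/p}\in(0,\infty]$.
The optimal error at confidence level $1-\delta$ is of order \cite{LM21,ORT}
\begin{equation}\label{eq:r}
r:=\sqrt{\frac{\tr\Sigma}{n}}+\nu_2\sqrt{\frac{\log(3/\delta)}{n}}
+\inf_{p\ge2}\nu_p\,\varepsilon^{1-1/p}.
\end{equation}

Many efficient estimators are weighted means. For an integer $k<n$, put $\enk:=k/n$
and let $\Dnk$ be the capped simplex, the set of probability vectors $w\in\R^n$
with $\max_iw_i\le1/(n-k)$. Write
\[
\mu_w:=\sum_iw_i\tilde x_i,\qquad
\Sigma_w(\theta):=\sum_iw_i(\tilde x_i-\theta)(\tilde x_i-\theta)^\top,\qquad
\Sigma_w:=\Sigma_w(\mu_w).
\]
The mean $\mu_w$ is accurate when the unobserved loss
$F(w):=\lambda_1(\Sigma_w(\mu)-\Sigma)$ is small. Oliveira, Rico and Thompson
\cite{ORT} decrease $F$ by mirror descent. They score the points along a top
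eigenvector of $\Sigma_w-\hat\Sigma$, where $\hat\Sigma$ is a surrogate for
$\Sigma$ supplied by the user. Their main theorem \cite[Theorem~3]{ORT} states
that, for $\enk$ bounded away from $1/3$, this gives
\begin{equation}\label{eq:ort}
\|\mu_w-\mu\|\lesssim r+\sqrt{\enk\,\tau},\qquad
\tau:=\osc(\Sigma-\hat\Sigma),
\end{equation}
without knowledge of $(p,\nu_p)$. Here $\osc(E):=\lambda_1(E)-\lambda_d(E)$ is the
spread of the eigenvalues of a symmetric matrix $E$.

The bound \eqref{eq:ort} is optimal only if $\Sigma$ lies within $O(r^2/\enk)$ of
the line $\hat\Sigma+\R I$. One unknown spike, or unknown and unequal coordinate
variances, can bring it back to order $\sqrt\varepsilon$, and then moments beyond
the second are of no use. Some restriction on $\Sigma$ is needed, because of
statistical query (SQ) lower bounds \cite{DKS17}, \cite[Exercise~8.8]{DK23}. This
leaves two questions.
\begin{quote}
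\textbf{Question 1.} \emph{Does reweighting need a surrogate, or is there an
observable loss that tracks $F$ for every $\Sigma$?}
\end{quote}
\begin{quote}
\textbf{Question 2.} \emph{What error can be reached in polynomial time when
$\Sigma$ is unknown but follows a spiked, factor or sparse model?}
\end{quote}

\subsection{Main results}

Fix $\delta\in(0,1)$ and $\eta\in(0,1/2)$. As in \cite{ORT}, take
$k:=\lceil(1+\eta)\varepsilon n\rceil+\lceil\log(3/\delta)\rceil$. We assume
throughout that $\enk\le\frac12-\eta$. The symbol $\lesssim$ hides factors that
depend only on $\eta$.

Let $\cS_0:=\{0\}$. For $s\ge1$, let $\cS_s$ be the set of symmetric matrices with
at most $s-1$ nonzero off-diagonal entries in each row. Thus $\cS_1$ consists of
the diagonal matrices. Our replacement for $\tau$ is
\begin{equation}\label{eq:tau}
\tau_{s,j}:=\inf\big\{\osc(\Sigma-\hat\Sigma-S-L):\ S\in\cS_s,\ L\succeq0,\ \rank L\le j\big\}.
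\end{equation}
We have $\tau_{s,j}\le\tau_{0,0}=\tau$. By Weyl's inequalities,
$\tau_{0,j}=\lambda_{j+1}(\Sigma-\hat\Sigma)-\lambda_d(\Sigma-\hat\Sigma)$ for $j<d$.
A user with no surrogate takes $\hat\Sigma=0$.

\paragraph{An observable convex problem.}
Let $\theta$ be the rough estimate of $\mu$ given by Lemma~\ref{lem:pilot}. Set
$z_i:=\tilde x_i-\theta$ and $A_w:=\sum_iw_iz_iz_i^\top$. For a unit vector $u$,
let $q(u):=\min_{w\in\Dnk}u^\top A_wu$. This is the average of the $n-k$ smallest
values of $\langle z_i,u\rangle^2$. The \emph{trimmed spectral loss} is
\[
F^\sharp(w):=\max_{\|u\|=1}f(w,u),\qquad f(w,u):=u^\top A_wu-q(u).
\]
It is convex and depends only on the data. The maximum over $u$, however, is no
longer an eigenvalue problem. We therefore restrict it to a finite family $\cV(w)$
of low-dimensional subspaces, which we call \emph{probes}:
\[
F_\cV(w):=\max_{V\in\cV(w)}\ \max_{u\in\net(V)}f(w,u),
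\]
where $\net(V)$ is a $\frac12$-net of the unit sphere of $V$.

\begin{theorem}[Landscape, informal]\label{thm:landscape}
With probability at least $1-\delta$, the following hold for all $w\in\Dnk$.
\begin{enumerate}
\item[\rm(a)] For every $\Sigma$,
$\frac12F(w)-O(r^2/\enk)\le F^\sharp(w)\le\frac32F(w)+O(r^2/\enk)$.
\item[\rm(b)] If the only probe is the span of the top $j+1$ eigenvectors of
$A_w-\hat\Sigma$, then $F(w)\lesssim F_\cV(w)+\tau_{0,j}+r^2/\enk$.
\item[\rm(c)] For $s\ge1$, an explicit family of $d^{O(s(j+1))}$ probes gives
$F(w)\lesssim\sqrt s\,\big(F_\cV(w)+\tau_{s,j}+r^2/\enk\big)$.
\end{enumerate}
\end{theorem}
Item (a) answers Question~1. The formal statements are
Proposition~\ref{prop:landscape}, Lemma~\ref{lem:spike} and
Proposition~\ref{prop:sparse}.

\paragraph{Algorithm and rates.}
We run entropic mirror descent and score the points along the direction that
attains $F_\cV(w)$; see Section~\ref{s:md}. The algorithm uses the data, $k$,
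$\hat\Sigma$ and the chosen probes. It does not use $(p,\nu_p)$.

\begin{theorem}[Rates, informal]\label{thm:rates}
With probability at least $1-\delta$, after a number of steps polynomial in $n$
and $d$, the output $\hat w$ satisfies the following bounds.
\begin{enumerate}
\item[\rm(a)] With cost per step polynomial in $n$ and $d$,
\[
\|\mu_{\hat w}-\mu\|\lesssim\min_{0\le j<d}\Big\{\sqrt{\vartheta_j}\;r+\sqrt{\enk\,\tau_{0,j}}\Big\},
\qquad
\vartheta_j:=\min\Big\{\Big\lceil\frac{j+1}{\lceil\log n\rceil}\Big\rceil,\sqrt{j+1}\Big\}.
\]
\item[\rm(b)] For $s\ge1$ and $j\ge0$, with cost per step $d^{O(s(j+1))}\,\mathrm{poly}(n)$,
\[
\|\mu_{\hat w}-\mu\|\lesssim s^{1/4}\big(r+\sqrt{\enk\,\tau_{s,j}}\big).
\]
\item[\rm(c)] Suppose $\Sigma^{-1}=S-L$ with $S\in\cS_s$, $s\ge1$, $L\succeq0$ and
$\rank L\le j$. Let $\kappa$ be the condition number of $\Sigma$. At the same cost
as in {\rm(b)}, $\|\mu_{\hat w}-\mu\|\lesssim\kappa^{3/2}s^{1/4}r$.
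\end{enumerate}
A run with a union of these probe families satisfies all of their bounds.
\end{theorem}
The formal statement is Theorem~\ref{thm:formal}. The term $j=0$ in (a) is
\eqref{eq:ort}, so (a) is never worse than \eqref{eq:ort}, up to a constant. The
constant in (b) does not depend on $j$. Table~\ref{tab} lists some consequences.

\begin{table}[h]
\centering\small
\caption{Errors with no surrogate ($\hat\Sigma=0$). All components of $\Sigma$ are
unknown, and $L\succeq0$. In every row, the worst case of \eqref{eq:ort} is
$r+\nu_2\sqrt{\enk}$.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Covariance & Error & Polynomial time\\
\midrule
$\sigma^2I+L$, $\rank L=O(\log n)$ & $r$ & yes\\
$\lambda_{j+1}(\Sigma)\le e^{-cj}\|\Sigma\|$ for all $j$, $c>0$ fixed & $r$ & yes\\
diagonal $+\,L$, $\rank L\le j$ & $r$ & for fixed $j$\\
$S+L$, $S\in\cS_s$, $\rank L\le j$ & $s^{1/4}r$ & for fixed $s,j$\\
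arbitrary & $r+r^{2/3}(\enk\tr\Sigma)^{1/6}$ & yes\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Lower bounds.}
Suppose that the contamination term dominates \eqref{eq:r}. For a covariance in
$\cS_s$, possibly with added factors, Theorem~\ref{thm:rates} then gives an error
of order
\begin{equation}\label{eq:sharp}
\nu_p\min\{s^{1/4}\varepsilon^{1-1/p},\ \sqrt\varepsilon\}.
\end{equation}
Theorem~\ref{thm:sq} shows that efficient SQ algorithms cannot improve on
\eqref{eq:sharp} by more than a factor depending on $p$. This holds with no
factors, with a known sparsity pattern, and with queries as accurate as $d^{4/3}$
samples. It also shows that the condition $L\succeq0$ in \eqref{eq:tau} cannot be
dropped, even for $j=1$.

\begin{remark}[Scope]
The improvement concerns the statistical error. Our steps are in general more
expensive than those of \cite{ORT}. Our optimization error decays at the rate of
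their entropic method, and we do not recover the faster rate of their mean-induced
method. We do not attain $r$ for arbitrary unknown $\Sigma$, which
Theorem~\ref{thm:sq} rules out for efficient SQ algorithms.
\end{remark}

\subsection{Related work and organization}

\paragraph{Higher moments and unknown covariance.}
The reweighting estimators of \cite{DKP20,DM22,ORT} beat $\sqrt\varepsilon$ when
$\Sigma$ is known, isotropic or well approximated. Sum-of-squares estimators allow
any $\Sigma$, but ask for certifiable moments and $d^{O(p)}$ samples
\cite{KSS18,HL18}. Certificates exist for sub-Gaussian and log-concave laws
\cite{DHPT,Sto26}. Hopkins and Tiegel \cite{HT26} remove certifiability and obtain
the error $d^{1/4-1/(2p)}\nu_p\varepsilon^{1-1/p}$ for even $p$, again from
$d^{O(p)}$ samples. For an unstructured covariance and such sample sizes, this is
better than the term $j=d-1$ of Theorem~\ref{thm:rates}(a). To our knowledge, no
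earlier polynomial-time estimator attains $r$ under moment assumptions alone in
the first three rows of Table~\ref{tab}, and the rate \eqref{eq:sharp} is new.

\paragraph{Structured covariances.}
The models in Theorem~\ref{thm:rates}(b) and (c) are the approximate factor model
\cite{FLM13} and the latent variable graphical model \cite{CPW12}. Those papers
separate the sparse and low-rank parts under pervasiveness or incoherence
conditions. We need no such condition, since it is enough for us to list candidate
sparse parts. Robust estimators of structured covariances, without efficient
algorithms, appear in \cite{CGR18}. The usual entrywise analysis of thresholding
\cite{BL08} loses a factor $s$ in spectral norm, where we lose $\sqrt s$.

\paragraph{Techniques taken from earlier work.}
The probabilistic input for our upper bounds is taken from \cite{ORT}. Trimmed or
truncated directional variances are used for covariance estimation in
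\cite{OR24,AZ}. Fixing a center to make the problem convex goes back to
\cite{CDG19}. Treating a low-dimensional top eigenspace by exhaustive search is an
idea of \cite{DKK18}, used there for Gaussian data. Using data points as test
directions comes from \cite{GMU25,HT26}, and the choice of rows by maximal volume
from \cite{MO18}. Our pilot is the spectral filter, whose breakdown point $1/2$
was established in \cite{ZJS22,HLZ20}. It is the reason we can allow $\enk$ above
$1/3$. The lower bound uses the hidden-direction method of \cite{DKS17} and a
moment argument as in \cite{BBH21}. Its new part is the construction of instances
with exactly sparse covariance.

\paragraph{Organization.}
Section~\ref{s:prelim} contains preliminaries. Section~\ref{s:landscape} studies
the trimmed spectral loss, and Section~\ref{s:probes} constructs the probes.
Section~\ref{s:md} analyzes mirror descent, and Section~\ref{s:rates} derives the
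rates. Section~\ref{s:sq} proves the lower bounds. Two auxiliary lemmas are proved
in the Appendix.

\section{Preliminaries}\label{s:prelim}

\paragraph{Additional notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and
$M_{\mathbb X}:=\max_i\|\tilde x_i\|$. For $J\subseteq[d]$, $\R^J$ is the
corresponding coordinate subspace. Running times refer to real arithmetic.
Eigendecompositions, entropic projections and least squares over a ball are
treated as exact polynomial-time operations. Ties are broken arbitrarily.

\subsection{Restricted norms and nets}

For $G\succeq0$ and a subspace $V$ with orthogonal projection $P_V$, let
\[
\|G\|_V:=\max_{u\in V,\ \|u\|\le1}u^\top Gu=\|G^{1/2}P_VG^{1/2}\|,
\qquad \|G\|_\cV:=\max_{V\in\cV}\|G\|_V .
\]
The second expression for $\|G\|_V$ shows that
\begin{equation}\label{eq:subadd}
\|G\|_{V\oplus V'}\le\|G\|_V+\|G\|_{V'}\qquad\text{whenever }V\perp V'.
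\end{equation}
If $\dim V=b$, identify $V$ with $\R^b$. Let $\net(V)$ consist of the vectors
$y/\|y\|$ with $y\in\mathbb Z^b$ and $0<\|y\|\le3\sqrt b$. By a volume comparison,
it has $2^{O(b)}$ elements. Rounding $2\sqrt b\,v$ shows that each unit $v\in V$ is
within $\frac12$ of $\net(V)$. The triangle inequality for
$u\mapsto\|G^{1/2}u\|$ then gives
\begin{equation}\label{eq:net}
\|G\|_V\le4\max_{u\in\net(V)}u^\top Gu .
\end{equation}

\subsection{Favorable samples and the pilot}

\begin{theorem}[{\cite[Section~5]{ORT}}]\label{thm:fav}
Let Assumption~\ref{as} hold, with $k<n/2$ as above. There is a number
$r_1\lesssim r$ such that $\rho:=r_1^2/\enk$ satisfies $\enk\|\Sigma\|\le\rho$ and
$\tr\Sigma\le k\rho$, and such that, with probability at least $1-\delta$:
\begin{enumerate}
\item[\rm(F1)] for all $w\in\Dnk$ and all unit vectors $v$,
\[
|\langle\mu_w-\mu,v\rangle|\le r_1+
\sqrt{\frac{\enk}{1-\enk}\big(v^\top(\Sigma_w(\mu)-\Sigma)v+\rho\big)};
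\]
\item[\rm(F2)] some $w^*\in\Dnk$ satisfies $\Sigma_{w^*}(\mu)\preceq\Sigma+\rho I$;
\item[\rm(F3)] every $w\in\Delta_{n,2k}$ satisfies $\Sigma_w(\mu)\succeq\Sigma-\rho I$.
\end{enumerate}
\end{theorem}
In \cite{ORT}, (F1) is Lemma~21, (F2) is in Proposition~22, and the bound on $r_1$
is Theorem~23. Property (F3) is Proposition~22 at level $2k$, as used there in the
proofs of Proposition~24 and Theorem~25. All three properties persist when $r_1$
grows. We have enlarged $r_1$, keeping $r_1\lesssim r$, so that one value serves
throughout.

In Sections~\ref{s:prelim}--\ref{s:rates} we work on the event of
Theorem~\ref{thm:fav}, and all arguments are deterministic. Note that
$r_1\le\sqrt\rho$ and $\enk/(1-\enk)\le2\enk<1$. The next lemma is proved in
Appendix~\ref{app:pilot}.

\begin{lemma}[Pilot]\label{lem:pilot}
From the data and $k$, one can compute in polynomial time a point $\theta$ in the
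convex hull of the data with $\|\theta-\mu\|\le36\sqrt\rho/(1-2\enk)$.
\end{lemma}
We set
\begin{equation}\label{eq:varrho}
\varrho:=8\rho+4\|\theta-\mu\|^2\lesssim r^2/\enk .
\end{equation}

\section{Optimization landscape of the trimmed spectral loss}\label{s:landscape}

For $w\in\Dnk$, define the unobserved \emph{excess matrix}
\[
G_w:=\sum_i(w_i-w_i^*)_+\,z_iz_i^\top\succeq0 .
\]
The next proposition shows that $A_w$ is close to $\Sigma+G_w$, that $\|G_w\|$
controls $F(w)$, and that $F_\cV(w)$ controls $G_w$ on the probes.

\begin{proposition}[Landscape]\label{prop:landscape}
For every $w\in\Dnk$ and every family of probes:
\begin{enumerate}
\item[\rm(i)] $\frac12F(w)-2\varrho\le F^\sharp(w)\le\frac32F(w)+2\varrho$, and
$F^\sharp(w^*)\le2\varrho$;
\item[\rm(ii)] $A_w=\Sigma+G_w+N_w$ with $-2\varrho I\preceq N_w\preceq\varrho I$;
\item[\rm(iii)] $F(w)+\rho\le2\|G_w\|+4\varrho$;
\item[\rm(iv)] $\|G_w\|_{\cV(w)}\le4(F_\cV(w)+\varrho)$.
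\end{enumerate}
\end{proposition}
\begin{proof}
Let $e:=\|\theta-\mu\|$. Fix a unit vector $v$ and put
$y:=v^\top(\Sigma_w(\mu)-\Sigma)v+\rho$. Then $y\ge0$ by (F3), and
$|\langle\mu_w-\mu,v\rangle|\le\sqrt\rho+\sqrt y$ by (F1). Expanding
$z_i=(\tilde x_i-\mu)+(\mu-\theta)$ gives
\[
|v^\top(A_w-\Sigma_w(\mu))v|\le2e(\sqrt\rho+\sqrt y)+e^2\le y/2+\rho+4e^2 .
\]
Therefore
\begin{equation}\label{eq:center}
y/2-\varrho\le v^\top(A_w-\Sigma)v\le3y/2+4e^2 .
\end{equation}
In particular, $A_w\succeq\Sigma-\varrho I$ for all $w$. At $w^*$ we have
$y\le2\rho$, so $A_{w^*}\preceq\Sigma+\varrho I$. It follows that
$|q(v)-v^\top\Sigma v|\le\varrho$ and $f(w^*,v)\le2\varrho$. The maximum of $y$
over $v$ is $F(w)+\rho$, so \eqref{eq:center} now gives (i).

For (ii), let $m:=\sum_i(w_i^*-w_i)_+$. Then
$m\le\sum_i(\frac1{n-k}-w_i)=\frac k{n-k}$. Hence the vector with entries
$w_i':=\min\{w_i,w_i^*\}/(1-m)$ belongs to $\Delta_{n,2k}$. By (F2) and (F3),
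\[
\sum_i(w_i^*-w_i)_+(\tilde x_i-\mu)(\tilde x_i-\mu)^\top
=\Sigma_{w^*}(\mu)-(1-m)\Sigma_{w'}(\mu)\preceq m\Sigma+2\rho I\preceq4\rho I .
\]
So $G':=\sum_i(w_i^*-w_i)_+z_iz_i^\top$ satisfies
$0\preceq G'\preceq(8\rho+2e^2)I\preceq\varrho I$. Since $A_w-A_{w^*}=G_w-G'$,
item (ii) holds with $N_w:=A_{w^*}-\Sigma-G'$.

Item (iii) follows from (ii) and the left inequality in \eqref{eq:center}.
Finally, $f(w,u)\ge u^\top(A_w-A_{w^*})u\ge u^\top G_wu-\varrho$ for every unit
$u$. Together with \eqref{eq:net}, this gives (iv).
\end{proof}

\section{Probing structured covariances}\label{s:probes}

It remains to bound $\|G_w\|$ in terms of $\|G_w\|_{\cV(w)}$. This is a question
of linear algebra: given the sum of a structured matrix and an unknown
$G\succeq0$, we must find subspaces on which $G$ is large.

\subsection{Low-rank perturbations}

Let $V_j(H)$ be the span of the top $j+1$ eigenvectors of a symmetric matrix $H$,
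or the whole space if its dimension is at most $j+1$.

\begin{lemma}[One more eigenvector than spikes]\label{lem:spike}
Let $H=L+G+E$, where $L,G\succeq0$, $\rank L\le j$ and $E$ is symmetric. Then
\[
\|G\|\le2\|G\|_{V_j(H)}+\osc(E).
\]
\end{lemma}
\begin{proof}
Write $V=V_j(H)$. We may assume that $V$ is a proper subspace. Since $\dim V>\rank L$,
there is a unit vector $u\in V$ with $Lu=0$. Hence
$\lambda_{j+1}(H)\le u^\top Hu\le\|G\|_V+\lambda_1(E)$. For a unit vector
$v\perp V$, the positivity of $L$ gives
\[
v^\top Gv\le v^\top Hv-\lambda_d(E)\le\lambda_{j+1}(H)-\lambda_d(E)\le\|G\|_V+\osc(E).
\]
Now apply \eqref{eq:subadd} to $V$ and $V^\perp$.
\end{proof}

For large $j$, the net of $V_j(H)$ is too large. Let $b:=\lceil\log n\rceil$, and
order the eigenvectors of $H$ by decreasing eigenvalue. Split them into
consecutive groups of size $b$, the last one possibly smaller. Let $\cV_0(H)$
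consist of the spans of these groups, together with the lines spanned by the
nonzero vectors $P_{V_j(H)}z_i$, for $i\in[n]$ and $0\le j<d$. The nets of these
probes have polynomial total size.

\begin{proposition}[Any number of spikes]\label{prop:blocks}
In the setting of Lemma~\ref{lem:spike}, let $j<d$ and $G=\sum_ia_iz_iz_i^\top$
with $a_i\ge0$. Then $\|G\|\le2\vartheta_j\|G\|_{\cV_0(H)}+\osc(E)$.
\end{proposition}
\begin{proof}
Put $g:=\|G\|_{\cV_0(H)}$, $V:=V_j(H)$ and $P:=P_V$. The space $V$ lies in the sum
of the first $\lceil(j+1)/b\rceil$ groups. So $\|G\|_V\le\lceil(j+1)/b\rceil g$ by
\eqref{eq:subadd}. Moreover,
\[
\|G\|_V^2\le\tr(PGPG)=\sum_ia_i(Pz_i)^\top G(Pz_i)
\le g\sum_ia_i\|Pz_i\|^2=g\tr(PGP)\le(j+1)g^2,
\]
because each eigenvector of $H$ lies in a probe. Thus $\|G\|_V\le\vartheta_jg$, and
Lemma~\ref{lem:spike} applies.
\end{proof}

\subsection{Sparse plus low-rank perturbations}

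The idea is to guess a few anchor rows of $H$. Subtracting a combination of them
from another row nearly cancels the low-rank part of that row and exposes its
sparse part. The next lemma keeps the coefficients bounded, whatever the
conditioning of the low-rank part. It is known \cite{MO18}, and we prove it in
Appendix~\ref{app:anchor}.

\begin{lemma}[Anchors]\label{lem:anchor}
Let $(l_a)_{a\in K}$ be a finite family in $\R^j$. There is an \emph{anchor set}
$Y\subseteq K$ with $|Y|\le2j$ such that, for each $a\in K\setminus Y$,
$l_a=\sum_{y\in Y}\alpha_yl_y$ for some $\alpha$ with $\|\alpha\|\le1$.
\end{lemma}

For $s\ge1$ and $j\ge0$, we define a family $\cV_{s,j}(H)$. It contains every
coordinate subspace of dimension at most $8sj+s+1$. It also contains one probe for
each triple $(Y,Y',Z)$ with $Y,Y'\subseteq Z\subsetneq[d]$ and $|Z|\le8sj$. With
$J:=[d]\setminus Z$, this probe is computed as follows.
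\begin{enumerate}
\item For each $a\in J$, consider the vectors $h=e_a-\sum_{y\in Y}\alpha_ye_y$ with
$\|\alpha\|\le1$, and the sets $O\subseteq Y'$ with $|O|\le s$. Choose a pair
$(h_a,O_a)$ that minimizes $\|(Hh)_{Y'\setminus O}\|$.
\item For $a,c\in J$, put $X_{ac}:=(Hh_a)_c$. Let $T_a\subseteq J$ index the
$\min\{s,|J|\}$ entries of row $a$ of $X$ that are largest in absolute value.
\item Put $\hat S_{ac}:=(X_{ac}+X_{ca})/2$ if $c\in T_a$ and $a\in T_c$, and
$\hat S_{ac}:=0$ otherwise. The probe is $V_j(H_{JJ}-\hat S)\subseteq\R^J$.
\end{enumerate}
For $d\ge2$, the family and its nets can be computed in time $d^{O(s(j+1))}$.

\begin{proposition}[Sparse plus low rank]\label{prop:sparse}
Let $H=S+L+G+E$, where $S\in\cS_s$, $s\ge1$, $L,G\succeq0$, $\rank L\le j$ and $E$
is symmetric. Then
\[
\|G\|\le46\sqrt s\,\big(\|G\|_{\cV_{s,j}(H)}+\|E\|\big).
\]
\end{proposition}
\begin{proof}
Put $g:=\|G\|_{\cV_{s,j}(H)}$, $\xi:=g+\|E\|$ and $R:=G+E$. Every principal
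submatrix of $R$ of size at most $8sj+s+1$ has norm at most $\xi$. Write
$L_{ac}=\langle l_a,l_c\rangle$ with $l_a\in\R^j$. Let
$B(a):=\{a\}\cup\{c:S_{ac}\ne0\}$, so that $|B(a)|\le s$.

\emph{Choice of the triple.} Let $Y$ be an anchor set for $[d]$, and let
$B(Y):=\bigcup_{y\in Y}B(y)$. For $i=1,\dots,3s$, let $Y_i$ be an anchor set for
$[d]\setminus(B(Y)\cup Y_1\cup\dots\cup Y_{i-1})$. Put $Y':=\bigcup_iY_i$ and
$Z:=B(Y)\cup Y'$. Then $|Z|\le2sj+6sj=8sj$. If $Z=[d]$, then $\|G\|\le g$ and we
are done. Otherwise, consider the probe of the triple $(Y,Y',Z)$.

\emph{Cancelling the low-rank part.} Fix $a\in J$ and a vector $h$ as in step~1.
The rows of $S$ indexed by $Y$ vanish outside $B(Y)$. Hence, for $c\in J\cup Y'$,
\begin{equation}\label{eq:row}
(Hh)_c=S_{ac}+\langle l(h),l_c\rangle+(Rh)_c,\qquad
l(h):=l_a-\sum_{y\in Y}\alpha_yl_y .
\end{equation}
The vector $h$ is supported on $\{a\}\cup Y$, and $\|h\|\le\sqrt2$. Therefore
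\begin{equation}\label{eq:noise}
\|(Rh)_U\|\le\sqrt2\,\xi\qquad\text{if $U\subseteq Y'$ or $|U|\le s$.}
\end{equation}
By the choice of $Y$, some admissible $h$ has $l(h)=0$. Pairing it with
$O=B(a)\cap Y'$ shows that the minimum in step~1 is at most $\sqrt2\,\xi$. Let
$Y'':=Y'\setminus(O_a\cup B(a))$. Applying \eqref{eq:row} and \eqref{eq:noise} to
$h_a$ gives
\[
\sum_{y\in Y''}\langle l(h_a),l_y\rangle^2\le8\xi^2 .
\]
At most $2s$ indices were removed from $Y'$. So at least $s$ of the disjoint sets
$Y_i$ lie in $Y''$, and one of them contributes at most $8\xi^2/s$ to this sum.
Each $l_c$ with $c\in J$ is a combination of the vectors of that $Y_i$, with
coefficients of norm at most one. By the Cauchy--Schwarz inequality,
$\langle l(h_a),l_c\rangle^2\le8\xi^2/s$ for all $c\in J$. Using \eqref{eq:row} and
\eqref{eq:noise} again, we obtain
\begin{equation}\label{eq:rowerr}
\|(X-S)_{aU}\|\le\beta:=3\sqrt2\,\xi\qquad\text{for all $a\in J$ and $U\subseteq J$ with $|U|\le s$.}
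\end{equation}

\emph{Recovering the sparse part.} Define $J\times J$ matrices by
\begin{gather*}
D_{ac}:=(X-S)_{ac}\mathbf 1\{c\in T_a,\ a\in T_c\},\\
D'_{ac}:=S_{ac}\mathbf 1\{c\notin T_a\},\qquad
D''_{ac}:=D'_{ac}\mathbf 1\{a\in T_c\}.
\end{gather*}
Then $\hat S-S_{JJ}=\frac12(D+D^\top)-D'-(D'')^\top$. By \eqref{eq:rowerr}, the
rows of $D$ have norm at most $\beta$. For row $a$ of $D'$, let
$U':=(B(a)\cap J)\setminus T_a$ and $U'':=T_a\setminus B(a)$. Then
$|U'|\le|U''|\le s$, so the definition of $T_a$ gives
\[
\|S_{aU'}\|\le\|X_{aU'}\|+\beta\le\|X_{aU''}\|+\beta\le2\beta .
\]
Thus the rows of $D'$ and $D''$ have norm at most $2\beta$.

All three matrices have at most $s$ nonzero entries per column. For any matrix $W$
with this property,
\[
\|Wv\|^2\le\sum_a\|W_{a\cdot}\|^2\sum_{c:W_{ac}\ne0}v_c^2\le s\max_a\|W_{a\cdot}\|^2\,\|v\|^2 .
\]
Hence $\|\hat S-S_{JJ}\|\le5\sqrt s\,\beta$.

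\emph{Conclusion.} Apply Lemma~\ref{lem:spike} to
$H_{JJ}-\hat S=L_{JJ}+G_{JJ}+(E_{JJ}+S_{JJ}-\hat S)$. With \eqref{eq:subadd}, this
gives
\[
\|G\|\le\|G_{ZZ}\|+\|G_{JJ}\|\le3g+2\|E\|+10\sqrt s\,\beta
\le(3+30\sqrt{2s})\,\xi\le46\sqrt s\,\xi. \qedhere
\]
\end{proof}

\subsection{Structured precision matrices}

For $A\succeq0$, let $\cV'_{s,j}(A)$ consist of $V_0(A)$ and, if $A$ is invertible,
the subspaces $A^{-1}V$ with $V\in\cV_{s,j}(-A^{-1})$.

\begin{proposition}[Latent variable graphical models]\label{prop:inv}
Let $\Sigma$ and $\kappa$ be as in Theorem~\ref{thm:rates}(c). Let $A=\Sigma+G+N\succeq0$,
with $G\succeq0$ and $-2\varrho I\preceq N\preceq\varrho I$. Then
\[
\|G\|\le5000\,\kappa^3\sqrt s\,\big(\|G\|_{\cV'_{s,j}(A)}+\varrho\big).
\]
\end{proposition}
\begin{proof}
By homogeneity, assume $\lambda_d(\Sigma)=1$. Put $g:=\|G\|_{\cV'_{s,j}(A)}$ and
$\Sigma':=\Sigma+N$. Lemma~\ref{lem:spike} with $j=0$ gives
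$\|G\|\le2g+\kappa-1+3\varrho$. This proves the claim when $g+\varrho\ge1/4$.

Otherwise, $\|G\|\le\kappa$ and $\frac12I\preceq\Sigma'\preceq A\preceq3\kappa I$.
The matrix $\tilde G:=(\Sigma')^{-1}-A^{-1}$ satisfies
$A\tilde GA=G+G(\Sigma')^{-1}G$, so $G\preceq A\tilde GA\preceq3\kappa G$. It
follows that $\|G\|\le9\kappa^2\|\tilde G\|$, and that $\|\tilde G\|_V\le12\kappa g$
for each $V\in\cV_{s,j}(-A^{-1})$. Finally, $-A^{-1}=-S+L+\tilde G+E$, where
$E:=\Sigma^{-1}-(\Sigma')^{-1}$ has norm at most $4\varrho$.
Proposition~\ref{prop:sparse} gives
$\|\tilde G\|\le46\sqrt s\,(12\kappa g+4\varrho)$, and the claim follows.
\end{proof}

\section{Mirror descent on the capped simplex}\label{s:md}

Relabel the points so that $\|z_1\|\le\dots\le\|z_n\|$. For $m=n-k,\dots,n$, let
$\Delta^{(m)}$ be the set of $w\in\Dnk$ supported on $[m]$. For each such $m$,
start from the uniform weights $w^1$ on $[m]$. For $t=1,\dots,T$, let $u^t$ attain
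$F_\cV(w^t)$, put $c_i^t:=\langle z_i,u^t\rangle^2$, and update
\begin{equation}\label{eq:md}
w^{t+1}:=\argmin_{w\in\Delta^{(m)}}\big\{\gamma\langle c^t,w\rangle+D_{\rm KL}(w\|w^t)\big\},
\qquad\gamma:=\frac2{\|z_m\|^2}\sqrt{\frac{\enk}T}.
\end{equation}
If $z_m=0$, no update is made. The output $\hat w$ is the iterate with the smallest
value of $F_\cV$ over all runs. The runs with $m<n$ serve only to make the number
of steps independent of the size of the outliers.

\begin{proposition}[Convergence]\label{prop:md}
For every choice of probes,
\[
F_\cV(\hat w)\le3\varrho+2\mathcal E_T,\qquad
\mathcal E_T:=\min\{4M_{\mathbb X}^2,\ n(k+d)^2\varrho\}\sqrt{\enk/T}.
\]
\end{proposition}
\begin{proof}
Fix $m$ and $w'\in\Delta^{(m)}$. We have
$D_{\rm KL}(w'\|w^1)\le\log\frac n{n-k}\le2\enk$, and $0\le c_i^t\le\|z_m\|^2$ for
$i\le m$. The regret bound for entropic mirror descent \cite{BT03} gives
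\[
\frac1T\sum_{t=1}^T\langle c^t,w^t-w'\rangle
\le\frac{2\enk}{\gamma T}+\frac{\gamma\|z_m\|^4}2=2\|z_m\|^2\sqrt{\enk/T}.
\]
If $z_m=0$, the first and last expressions are both zero. Since
$F_\cV(w^t)=f(w',u^t)+\langle c^t,w^t-w'\rangle$, we obtain
\begin{equation}\label{eq:regret}
F_\cV(\hat w)\le F^\sharp(w')+2\|z_m\|^2\sqrt{\enk/T}.
\end{equation}

First take $m=n$ and $w'=w^*$. Then $F^\sharp(w^*)\le2\varrho$ and
$\|z_n\|\le2M_{\mathbb X}$, which gives the first term in the minimum.

For the second term, let $\Lambda:=(k+d)\varrho$, so that
$\tr A_{w^*}\le\tr\Sigma+d\varrho\le\Lambda$. The uniform weights on $[n-k]$
minimize $\tr A_w$ over $\Dnk$. Hence $\|z_{n-k}\|^2\le n\Lambda$. Let $m\ge n-k$ be
the largest index with $\|z_m\|^2\le n(k+d)\Lambda$. By Markov's inequality, $w^*$
puts mass at most $1/(n(k+d))$ outside $[m]$. Move this mass to $[n-k]$, which is
possible because the caps on these coordinates sum to one. The resulting
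$w'\in\Delta^{(m)}$ satisfies $A_{w'}\preceq A_{w^*}+\varrho I$. So
$F^\sharp(w')\le3\varrho$, and \eqref{eq:regret} completes the proof.
\end{proof}

\section{Statistical and optimization rates}\label{s:rates}

\begin{theorem}[Rates]\label{thm:formal}
Let $g:=16\varrho+8\mathcal E_T$. On the event of Theorem~\ref{thm:fav},
\[
F(\hat w)\le2\Gamma+4\varrho
\qquad\text{and}\qquad
\|\mu_{\hat w}-\mu\|\le r_1+2\sqrt{\enk(\Gamma+2\varrho)}
\]
for each of the following values of $\Gamma$:
\begin{enumerate}
\item[\rm(a)] $\Gamma=2\vartheta_jg+\tau_{0,j}+3\varrho$, for every $0\le j<d$, if
$\cV(w)\supseteq\cV_0(A_w-\hat\Sigma)$;
\item[\rm(b)] $\Gamma=46\sqrt s\,(g+\tau_{s,j}/2+2\varrho)$, if
$\cV(w)\supseteq\cV_{s,j}(A_w-\hat\Sigma)$;
\item[\rm(c)] $\Gamma=5000\,\kappa^3\sqrt s\,(g+\varrho)$, if
$\cV(w)\supseteq\cV'_{s,j}(A_w)$ and $\Sigma$ is as in Theorem~\ref{thm:rates}(c).
\end{enumerate}
\end{theorem}
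\begin{proof}
Write $G=G_{\hat w}$ and $N=N_{\hat w}$. Propositions~\ref{prop:landscape}(iv) and
\ref{prop:md} give $\|G\|_{\cV(\hat w)}\le g$. By
Proposition~\ref{prop:landscape}(iii) and (F1), it suffices to show that
$\|G\|\le\Gamma$. For $S$ and $L$ as in \eqref{eq:tau},
\[
A_{\hat w}-\hat\Sigma=S+L+G+(E_0+N),\qquad E_0:=\Sigma-\hat\Sigma-S-L .
\]
For (a), take $S=0$ and apply Proposition~\ref{prop:blocks}, using
$\osc(E_0+N)\le\osc(E_0)+3\varrho$. For (b), first add a multiple of $I$ to $S$ so
that $\|E_0\|=\osc(E_0)/2$, and then apply Proposition~\ref{prop:sparse}. In both
cases, take the infimum over the decompositions. Item (c) is
Proposition~\ref{prop:inv}.
\end{proof}

If $T\ge n^2(n+d)^4$, then $\mathcal E_T\le\varrho$, and Theorem~\ref{thm:rates}
follows from \eqref{eq:varrho}. For smaller $T$, the optimization error of the mean
is $O(M_{\mathbb X}\enk^{3/4}T^{-1/4})$, multiplied by the same factor as $r$.

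Rows 1, 3 and 4 of Table~\ref{tab} are cases in which $\tau_{s,j}=0$. For row~2,
take $j=\min\{\lceil c^{-1}\log n\rceil,d-1\}$, so that
$\sqrt{\tau_{0,j}}\le\nu_2/\sqrt n\le r$. For row~5, use $\vartheta_j\le\sqrt{j+1}$,
$\tau_{0,j}\le\tr\Sigma/(j+1)$ and $\tau_{0,d-1}=0$, and take
$j+1=\min\{d,\lceil(\enk\tr\Sigma/r^2)^{2/3}\rceil\}$.

\section{Statistical query lower bounds}\label{s:sq}

An SQ algorithm accesses a law $Q$ on $\R^d$ through adaptively chosen queries
$\phi:\R^d\to[-1,1]$. Each answer is within a tolerance $\zeta$ of $\E_Q\phi$.
The tolerance $n^{-1/2}$ corresponds to $n$ samples. In this model, contamination
means that $\mathrm{TV}(P,Q)\le\varepsilon$, and the target is the mean of $P$. We
state the result for deterministic algorithms.

\begin{theorem}[Lower bounds]\label{thm:sq}
Fix $p\ge2$, $s\ge4$ and $\varepsilon\in(0,1/2)$. There is a constant $K_\varepsilon$
such that the following holds for all large even $d$ and all integers $\ell\ge1$.
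Consider an SQ algorithm with at most $4^{\ell-1}$ queries of tolerance
$\zeta\ge K_\varepsilon(\ell/d)^{3/4}$. For each item below, there are laws $P,Q$
with $\mathrm{TV}(P,Q)\le\varepsilon$, and valid answers for $Q$, such that:
\begin{enumerate}
\item[\rm(a)] $P$ has $\nu_p\le3\sqrt p$ and covariance in $\cS_s$, and the error
is at least $2^{-1/2}\min\{s^{1/4}\varepsilon^{1-1/p},\sqrt\varepsilon\}$;
\item[\rm(b)] $P$ is Gaussian with covariance $I-\frac12vv^\top$ for a unit vector
$v$, and the error is at least $\sqrt{\varepsilon/2}$.
\end{enumerate}
\end{theorem}

Take $\ell$ to be a small multiple of $d^{1/9}$. The theorem then covers
$2^{\Omega(d^{1/9})}$ queries at the accuracy of $n=d^{4/3}$ samples. For this $n$
and fixed $\delta$, the first two terms of \eqref{eq:r} vanish as $d\to\infty$.
Hence (a) matches \eqref{eq:sharp}.

Item (b) is known, in a stronger form \cite[Exercise~8.8]{DK23}. We record it
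because its covariance differs from $I$ by one negative spike, so the sign
condition in \eqref{eq:tau} is necessary. It also has $\tau_{0,d-1}=0$. Hence no SQ
algorithm attains $r$ for $j$ spikes with a number of queries polynomial in $n$,
$d$ and $j$.

\begin{proof}
Let $t\in(0,1/2]$ and $a:=\sqrt{t\varepsilon/(1-\varepsilon)}$. Let $Y$ equal $a$
with probability $1-\varepsilon$, and $-a(1-\varepsilon)/\varepsilon$ otherwise.
Then $\E Y=0$ and $\E Y^2=t$. For $v\in\{\pm d^{-1/2}\}^d$, let $Q_v$ be the law of
the sum of $Yv$ and an independent $\cN(0,I-tvv^\top)$ vector.

\emph{The direction is hidden.} The density of $Q_v$ with respect to $\cN(0,I)$ is
$1+\psi_v$, where $\psi_v(x)=\psi(\langle v,x\rangle)$. The Hermite coefficients of
$\psi$ of orders $0$, $1$ and $2$ vanish. Since $1-t\in[\frac12,1]$ and
$Y^2\le1/\varepsilon$, a Gaussian integral gives
$\chi^2:=\|\psi\|_{L_2(\cN(0,1))}^2\le2e^{1/\varepsilon}$. By Mehler's formula,
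$|\langle\psi_v,\psi_{v'}\rangle|\le\chi^2|\langle v,v'\rangle|^3$, where inner
products of functions are taken in $L_2(\cN(0,I))$. For independent uniform $v,v'$
and any query $\phi$,
\[
\E\langle\phi,\psi_v\rangle^{2\ell}
=\langle\phi^{\otimes2\ell},\E\psi_v^{\otimes2\ell}\rangle
\le\big(\E\langle\psi_v,\psi_{v'}\rangle^{2\ell}\big)^{1/2}
\le\chi^{2\ell}(6\ell/d)^{3\ell/2}.
\]
Choose $K_\varepsilon$ so that $\zeta\ge2\chi(6\ell/d)^{3/4}$. By Markov's
inequality, $|\langle\phi,\psi_v\rangle|>\zeta$ for at most a fraction $4^{-\ell}$ of
the $v$.

Answer every query by its expectation under $\cN(0,I)$. These answers are valid for
at least three quarters of the $Q_v$, and hence for some pair $Q_v,Q_{-v}$. The
output is at distance at least $a\ge\sqrt{t\varepsilon}$ from one of $\pm av$. Taking
$t=1/2$ and $P=\cN(\pm av,I-tvv^\top)$ proves (b).

\emph{Making the covariance sparse.} For large even $d$, there are $(s-1)$-regular
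graphs on $[d]$ whose nontrivial eigenvalues have absolute value at most
$2\sqrt{s-2}+o(1)$ \cite{Fri08}. Let $W$ be the adjacency matrix of such a graph,
divided by $s-1$, and put $W_v:=d\diag(v)W\diag(v)$. Then $E_v:=vv^\top-W_v$ has
norm at most $3/\sqrt s$. Take $t:=\frac12\min\{\sqrt s\,\varepsilon^{1-2/p},1\}$
and
\begin{gather*}
C_v:=I-tvv^\top+\frac t\varepsilon\Big(E_v+\frac3{\sqrt s}I\Big),\\
P_v:=(1-\varepsilon)\,\cN(av,I-tvv^\top)+\varepsilon\,\cN(av,C_v).
\end{gather*}
We have $0\preceq C_v\preceq4\varepsilon^{-2/p}I$, so
$\nu_p^p\le p^{p/2}(1+2^p)$. The law $P_v$ has mean $av$, and its covariance is
$(1+3t/\sqrt s)I-tW_v\in\cS_s$. It shares a component of mass $1-\varepsilon$ with
$Q_v$, so $\mathrm{TV}(P_v,Q_v)\le\varepsilon$. The lower bound
$\sqrt{t\varepsilon}$ above is the one claimed in (a).
\end{proof}

\appendix
\section{Remaining proofs}

\subsection{Proof of Lemma \ref{lem:pilot}}\label{app:pilot}

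Write $\epsilon:=\enk$. We use the following consequence of the decomposition of
variance. If $P=(1-\beta)P_1+\beta P_2$, then the squared distance between the
means of $P$ and $P_1$ is at most $\frac\beta{1-\beta}\|\mathrm{Cov}(P)\|$.

\emph{A list of candidates.} Start from $\omega=(1,\dots,1)$. While $\omega\ne0$,
put $w:=\omega/\sum_i\omega_i$ and record $\mu_w$. Stop if
$\lambda:=\|\Sigma_w\|$ is zero. Otherwise, take a top eigenvector $v$ of
$\Sigma_w$, put $c_i:=\langle\tilde x_i-\mu_w,v\rangle^2$, and multiply each
$\omega_i$ by $1-c_i/\max_{i':\omega_{i'}>0}c_{i'}$. Each step shrinks the support
of $\omega$, so there are at most $n$ steps.

Call a fraction $(n-k)w_i^*$ of point $i$ good, and the rest bad. Initially the good
mass is $n-k$ and the bad mass is $k$. Let
$\sigma^2:=\|\Sigma_{w^*}\|\le\|\Sigma\|+\rho$, so that $\epsilon\sigma^2\le2\rho$.

Suppose that no more good mass than bad mass has been removed so far. Then the
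remaining good mass is at least $n-2k$, and the bad fraction $\beta$ of the
remaining mass is at most $\epsilon$. Let $\mu_g$ be the mean of the remaining good
mass. Its contribution to $\sum_iw_ic_i=\lambda$ is at most
\[
\frac{n-k}{n-2k}\,\sigma^2+(1-\beta)\|\mu_g-\mu_w\|^2
\le\frac{\sigma^2}{1-2\epsilon}+\epsilon\lambda .
\]
If $\lambda>2\sigma^2/(1-2\epsilon)^2$, this is at most $\lambda/2$. The supposition
then remains true after the step, and $\omega$ remains nonzero. This cannot happen
$n$ times. So some iterate satisfies both the supposition and
$\lambda\le2\sigma^2/(1-2\epsilon)^2$. For that iterate,
\[
\|\mu_w-\mu_g\|^2\le2\epsilon\lambda,\qquad
\|\mu_g-\mu_{w^*}\|^2\le\frac{\epsilon\sigma^2}{1-2\epsilon},\qquad
\|\mu_{w^*}-\mu\|\le3r_1,
\]
where the last bound comes from (F1) and (F2). Thus some candidate $\theta^*$
satisfies $\|\theta^*-\mu\|\le e_1:=8\sqrt\rho/(1-2\epsilon)$.

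\emph{Selection.} For a unit vector $u$, sort the values
$\langle\tilde x_i,u\rangle$. Among the windows of $n-k$ consecutive values, take one
of least variance, and let $m(u)$ be its mean. The $n-k$ values closest to
$\langle\mu,u\rangle$ form a window. Hence the least variance is at most
$u^\top\Sigma_{w^*}(\mu)u\le u^\top\Sigma u+\rho$. By (F1),
$x:=|m(u)-\langle\mu,u\rangle|$ satisfies
\[
x\le r_1+\sqrt{\tfrac\epsilon{1-\epsilon}(2\rho+x^2)}\le3r_1+x\sqrt{\tfrac\epsilon{1-\epsilon}} .
\]
It follows that $x\le e_2:=6r_1/(1-2\epsilon)$.

Let $\theta$ be the candidate that minimizes
$\max_u|\langle\theta,u\rangle-m(u)|$, where $u$ ranges over the normalized nonzero
differences of candidates. This maximum is at most $e_1+e_2$ at $\theta^*$, and
hence at $\theta$. Taking $u$ along $\theta-\theta^*$ gives
$\|\theta-\theta^*\|\le2(e_1+e_2)$. Therefore
$\|\theta-\mu\|\le3e_1+2e_2\le36\sqrt\rho/(1-2\epsilon)$. \qed

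\subsection{Proof of Lemma \ref{lem:anchor}}\label{app:anchor}

After reducing $j$, we may assume that the vectors span $\R^j$. The cases $j=0$ and
$|K|\le2j$ are trivial. Otherwise, choose $Y$ of size $2j$ to maximize $\det M_Y$,
where $M_Y:=\sum_{y\in Y}l_yl_y^\top$. Fix $a\notin Y$, and put
$M:=M_Y+l_al_a^\top$ and $\pi_y:=l_y^\top M^{-1}l_y$ for $y\in Y\cup\{a\}$.

These $2j+1$ numbers sum to $j$. Deleting $l_y$ from $M$ multiplies its determinant
by $1-\pi_y$. By the choice of $Y$, $\pi_a$ is the smallest of them, so
$\pi_a<1/2$. The coefficients $\alpha_y:=l_y^\top M_Y^{-1}l_a$ represent $l_a$, and
$\|\alpha\|^2=l_a^\top M_Y^{-1}l_a=\pi_a/(1-\pi_a)\le1$. \qed

\begin{thebibliography}{99}\small

\bibitem{AZ} P.~Abdalla and N.~Zhivotovskiy. Covariance estimation: optimal
dimension-free guarantees for adversarial corruption and heavy tails.
\emph{J. Eur. Math. Soc.}, 2026.

\bibitem{BT03} A.~Beck and M.~Teboulle. Mirror descent and nonlinear projected
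subgradient methods for convex optimization. \emph{Oper. Res. Lett.}, 2003.

\bibitem{BL08} P.~Bickel and E.~Levina. Covariance regularization by thresholding.
\emph{Ann. Statist.}, 2008.

\bibitem{BBH21} M.~Brennan, G.~Bresler, S.~Hopkins, J.~Li and T.~Schramm.
Statistical query algorithms and low-degree tests are almost equivalent.
\emph{COLT}, 2021.

\bibitem{CPW12} V.~Chandrasekaran, P.~Parrilo and A.~Willsky. Latent variable
graphical model selection via convex optimization. \emph{Ann. Statist.}, 2012.

\bibitem{CGR18} M.~Chen, C.~Gao and Z.~Ren. Robust covariance and scatter matrix
estimation under Huber's contamination model. \emph{Ann. Statist.}, 2018.

\bibitem{CDG19} Y.~Cheng, I.~Diakonikolas and R.~Ge. High-dimensional robust mean
estimation in nearly-linear time. \emph{SODA}, 2019.

\bibitem{DM22} A.~Dalalyan and A.~Minasyan. All-in-one robust estimator of the
Gaussian mean. \emph{Ann. Statist.}, 2022.

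\bibitem{DHPT} I.~Diakonikolas, S.~Hopkins, A.~Pensia and S.~Tiegel. SoS
certifiability of subgaussian distributions and its algorithmic applications.
arXiv:2410.21194.

\bibitem{DKK16} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra and
A.~Stewart. Robust estimators in high dimensions without the computational
intractability. \emph{FOCS}, 2016.

\bibitem{DKK18} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra and
A.~Stewart. Robustly learning a Gaussian: getting optimal error, efficiently.
\emph{SODA}, 2018.

\bibitem{DK23} I.~Diakonikolas and D.~Kane. \emph{Algorithmic High-Dimensional
Robust Statistics}. Cambridge University Press, 2023.

\bibitem{DKP20} I.~Diakonikolas, D.~Kane and A.~Pensia. Outlier robust mean
estimation with subgaussian rates via stability. \emph{NeurIPS}, 2020.

\bibitem{DKS17} I.~Diakonikolas, D.~Kane and A.~Stewart. Statistical query lower
bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures.
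\emph{FOCS}, 2017.

\bibitem{FLM13} J.~Fan, Y.~Liao and M.~Mincheva. Large covariance estimation by
thresholding principal orthogonal complements. \emph{J. R. Stat. Soc. B}, 2013.

\bibitem{Fri08} J.~Friedman. A proof of Alon's second eigenvalue conjecture and
related problems. \emph{Mem. Amer. Math. Soc.}, 2008.

\bibitem{GMU25} L.~Guth, D.~Maldague and J.~Urschel. Estimating the matrix
$p\to q$ norm. \emph{SIAM J. Matrix Anal. Appl.}, 2025.

\bibitem{HL18} S.~Hopkins and J.~Li. Mixture models, robustness, and sum of squares
proofs. \emph{STOC}, 2018.

\bibitem{HLZ20} S.~Hopkins, J.~Li and F.~Zhang. Robust and heavy-tailed mean
estimation made simple, via regret minimization. \emph{NeurIPS}, 2020.

\bibitem{HT26} S.~Hopkins and S.~Tiegel. Algorithms with polynomially-improved
approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303.

\bibitem{LRV16} K.~Lai, A.~Rao and S.~Vempala. Agnostic estimation of mean and
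covariance. \emph{FOCS}, 2016.

\bibitem{LM21} G.~Lugosi and S.~Mendelson. Robust multivariate mean estimation: the
optimality of trimmed mean. \emph{Ann. Statist.}, 2021.

\bibitem{MO18} A.~Mikhalev and I.~Oseledets. Rectangular maximum-volume submatrices
and their applications. \emph{Linear Algebra Appl.}, 2018.

\bibitem{OR24} R.~I.~Oliveira and Z.~F.~Rico. Improved covariance estimation:
optimal robustness and sub-Gaussian guarantees under heavy tails.
\emph{Ann. Statist.}, 2024.

\bibitem{ORT} R.~I.~Oliveira, Z.~F.~Rico and P.~Thompson. The optimization
landscape of robust high-dimensional mean estimation: stability, moment adaptation,
and mirror descent reweighting. arXiv:2611.14966.

\bibitem{KSS18} P.~Kothari, J.~Steinhardt and D.~Steurer. Robust moment estimation
and improved clustering via sum of squares. \emph{STOC}, 2018.

\bibitem{Sto26} A.~Storozhenko. On the SoS certifiability of log-concave
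distributions. arXiv:2609.30105.

\bibitem{ZJS22} B.~Zhu, J.~Jiao and J.~Steinhardt. Robust estimation via
generalized quasi-gradients. \emph{Inf. Inference}, 2022.

\end{thebibliography}
\end{document}
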